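# A STRONG LAW ALONG SLOW PATHS, AND UNBOUNDED STOCHASTIC APPROXIMATION WITH STATIONARY STRONGLY MIXING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when stationary noise averages out almost surely along all parameter paths of sublinear length, bounded or not. The noise is centered, has an integrable envelope, and is uniformly continuous in the parameter in a mean sense. The law holds for all such noise and all ergodic, all strongly mixing, or all absolutely regular observations exactly when the parameter space is, respectively, totally bounded, of polynomial growth, or of at most exponential growth. No mixing rate is needed.

We apply this to finite-dimensional Robbins–Monro algorithms with stationary strongly mixing observations, Lipschitz noise with first moments, and a regression function of linear growth satisfying a coercivity condition. With no assumption on the size of the iterates, they converge in probability for the gains $n^{-\gamma}$, $0<\gamma\le 1$, and almost surely for $\gamma=1$. We also treat Hilbert spaces under a compactness condition, and smooth nonconvex gradient descent under a second moment condition.

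## 1. Introduction

Fritz [7] and Györfi [8] deduced the consistency of linear stochastic approximation from the strong law of large numbers. For nonlinear algorithms there is an obstacle: the strong law concerns a fixed parameter, while the algorithm evaluates the noise along a moving path that depends on the observations. Ljung [13] and Kushner and Clark [10] handled this by assuming that the path is bounded. Watanabe [16] allowed it to grow at a prescribed rate. In exchange, he required a corresponding rate in the law of large numbers, uniformly in the parameter.

We ask what this exchange between growth and dependence really has to be. Call a path *slow* if the length of its first $n$ steps is $o(n)$. Theorem A characterizes the metric spaces on which stationary noise, under integrability and continuity conditions, averages out along all slow paths simultaneously.

| Class of stationary observations | Necessary and sufficient condition on the space |
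|---|---|
| ergodic | totally bounded |
| strongly mixing | polynomial growth |
| absolutely regular | at most exponential growth |

Sufficiency in the first line is the classical argument for bounded algorithms. The main result is the second line. It shows that in Euclidean space strong mixing, however slow, replaces boundedness. A direct union bound cannot prove this. There are exponentially many discrete paths of length $\varepsilon n$, and strong mixing gives no exponential inequality even for a single bounded function.

Theorem B applies this law to the Robbins–Monro algorithm. Theorem C applies it to gradient descent, where the iterates may really be unbounded.

## 2. The Robbins–Monro Algorithm and the Observations

Let $\{\xi_n\}_{n\in\mathbb Z}$ be a strictly stationary sequence in a measurable space $\Xi$. Let $H$ be a real separable Hilbert space, and let $M:H\to H$ and $Z:H\times\Xi\to H$ be measurable.

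*Algorithm:*

$$X_{n+1}=X_n-a_n\{M(X_n)+Z(X_n,\xi_n)\},\qquad n=1,2,\dots \tag{2.1}$$

Here $X_1$ is any random element of $H$ and $a_n>0$. We write $t_n=a_1+\dots+a_n$.

For $\sigma$-fields $\mathcal G,\mathcal F$, put
$$\alpha(\mathcal G,\mathcal F)=\sup_{C\in\mathcal G,\,C'\in\mathcal F}|P(C\cap C')-P(C)P(C')|.$$
Let $\beta(\mathcal G,\mathcal F)$ be the supremum, over sets in $\mathcal G\otimes\mathcal F$, of the difference between the joint law and the product law. We write $\alpha(n)$ and $\beta(n)$ when $\mathcal G=\sigma(\xi_i:i\le0)$ and $\mathcal F=\sigma(\xi_i:i\ge n)$. The sequence is *strongly mixing* if $\alpha(n)\to0$, and *absolutely regular* if $\beta(n)\to0$.

We use the following standard facts; see Bradley [6].

- Absolute regularity implies strong mixing, which makes every power of the shift ergodic.
- A stationary irreducible aperiodic Markov chain on a countable set is absolutely regular.
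- If the $\sigma$-fields $\mathcal G_j\vee\mathcal F_j$ are independent, then $\alpha(\bigvee\mathcal G_j,\bigvee\mathcal F_j)\le\sum_j\alpha(\mathcal G_j,\mathcal F_j)$. Moreover, the maximal correlation of the two joins is the supremum of the individual maximal correlations (Csáki–Fischer).
- If $U$ is $\mathcal G$-measurable and $V$ is $\mathcal F$-measurable, then
$$|\operatorname{Cov}(U,V)|\le4\alpha(\mathcal G,\mathcal F)\|U\|_\infty\|V\|_\infty. \tag{2.2}$$

In [16] it is assumed that $\delta_n\|X_n\|$ is bounded for some $\delta_n\downarrow0$, and the noise sums must remain bounded after weighting by $\delta_n^{-2}$ or $\delta_n^{-3}$. Borkar and Meyn [5] later proved boundedness for martingale difference noise, and Bertsekas and Tsitsiklis [2] treated gradient methods with such noise without boundedness.

For Markov observations, Borkar, Chen, Devraj, Kontoyiannis and Meyn [4] use geometric ergodicity. Liu, Chen and Zhang [12] use a strong law together with a scaling limit at infinity for each sample vector field. The results of [4, 5, 12] allow other stability conditions on $M$, and [16] does not assume stationarity, so our theorems do not contain them. Ours require no Markov structure, mixing rate, scaling limit or bound on the iterates.

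Uniform laws without mixing rates were proved for fixed classes of functions by Nobel and Dembo [15] and Adams and Nobel [1]. Here the function changes with time, and the class need not obey a uniform law even for independent observations.

## 3. Preliminaries

We give four lemmas for the proof of Theorem A. The first turns the absolute error in the definition of $\alpha$ into a relative error, outside a small event in the past. Its exhaustion argument is analogous to those used for strongly ergodic group actions by Marrakchi [14] and Li, Vigolo and Zhang [11].

**LEMMA 1.** *Let $\mathcal G_1\subset\mathcal G_2\subset\dots\subset\mathcal G$ and $\mathcal F$ be $\sigma$-fields with $\alpha(\mathcal G,\mathcal F)\le\gamma$, and let $0<\rho<1$. There are events $A_1\subset A_2\subset\cdots$ with $A_l\in\mathcal G_l$ and $P(\bigcup_l A_l)\le4\gamma/\rho^2$ such that*
$$P(C\cap C')\le P(C)P(C')+\rho\{P(C)+P(C')\} \tag{3.1}$$
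*whenever $C\in\mathcal G_l$, $C\cap A_l=\emptyset$ and $C'\in\mathcal F$.*

PROOF. Call $C$ exceptional if (3.1) fails for some $C'\in\mathcal F$. Such an event has positive probability. Put $A_0=\emptyset$. Given $A_{l-1}$, choose a maximal disjoint family of exceptional events in $\mathcal G_l$ that do not meet $A_{l-1}$. This family is countable. Adjoin its members to $A_{l-1}$ to form $A_l$. Maximality gives (3.1).

Let $C_1,\dots,C_J$ be any finitely many of the chosen events, with partners $C'_1,\dots,C'_J$. Put $V=\sum_j1_{C'_j}$ and $C''_j=C'_j\cap\{V\le1/\rho\}$. Since the $C_j$ are disjoint, (2.2) gives
$$\operatorname{Cov}\Big(\sum_j e_j1_{C_j},\sum_j e_j1_{C''_j}\Big)\le4\gamma/\rho$$
for every choice of signs $e_j$. Averaging over the signs, we get $\sum_j\operatorname{Cov}(1_{C_j},1_{C''_j})\le4\gamma/\rho$. Also
$$\sum_jP\big(C_j\cap(C'_j\setminus C''_j)\big)\le P(V>1/\rho)\le\rho\sum_jP(C'_j).$$
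Therefore
$$\rho\sum_j\{P(C_j)+P(C'_j)\}\le\sum_j\operatorname{Cov}(1_{C_j},1_{C'_j})\le\frac{4\gamma}{\rho}+\rho\sum_jP(C'_j),$$
and so $\sum_jP(C_j)\le4\gamma/\rho^2$. Q.E.D.

In the next two lemmas, $\Gamma$ is a countable metric space whose distinct points are at distance at least $1$. Its closed balls are denoted by $B(c,r)$, and $o\in\Gamma$ is fixed. The sequence $\{\eta_k\}_{k\in\mathbb Z}$ is stationary and ergodic, with mixing coefficients $\alpha_\eta,\beta_\eta$. The functions $b(c,\cdot)$, $c\in\Gamma$, are measurable with values in $[0,1]$. Put
$$R_n=\sup_{c_1,\dots,c_n\in\Gamma}\ \sum_{k=1}^n\{b(c_k,\eta_k)-d(c_{k-1},c_k)\},\qquad c_0=o. \tag{3.2}$$

**LEMMA 2.** *For every $D\ge1$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Suppose that*

(i) $|B(c,r)|\le r^D$ *for all $c$ and all $r\ge2$,*

(ii) $Eb(c,\eta_1)\le\gamma$ *for all $c$,*

(iii) $\alpha_\eta(1)\le\gamma$.

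*Then $\limsup_n R_n/n\le\varepsilon$ a.s.*

The proof combines a moment induction of the kind used by Ibragimov [9] under a maximal correlation condition with a renormalization in which the permitted slope increases slightly at each scale. The latter device appears, under polynomial mixing rates, in Blondel, Hilário and Teixeira [3]. The penalty $e_I$ below is what removes the need for a rate.

PROOF. Put $p=18D$ and $\rho=10^{-p}/2$. Work on the canonical space of $\{\eta_k\}$, and apply Lemma 1 with $\mathcal G_l=\sigma(\eta_{1-l},\dots,\eta_0)$ and $\mathcal F=\sigma(\eta_k:k\ge1)$. Let $A_l(t)\in\sigma(\eta_{t-l+1},\dots,\eta_t)$ be the translate of $A_l$ by $t$.

*Step 1: a penalized maximum.* For an integer interval $I=(m,m+n]$ and a finite nonempty $Q\subset\Gamma$, define
$$R_I(Q)=\max_{c_m,\dots,c_{m+n}\in Q}\ \sum_{k\in I}\{b(c_k,\eta_k)-d(c_{k-1},c_k)\},$$
$$e_I=\sum_{t\in I}1_{A_{t-m}(t)},\qquad U_I(Q)=R_I(Q)-12e_I.$$
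These variables depend only on $(\eta_k)_{k\in I}$.

If $I$ is split into consecutive intervals $I'$ and $I''$, then $e_I\ge e_{I'}+e_{I''}$, because $A_l$ increases with $l$. Hence
$$U_I(Q)\le U_{I'}(Q)+U_{I''}(Q). \tag{3.3}$$
We have $0\le R_I(Q)\le|I|$, the lower bound coming from a constant path. Thus a maximizing path has length at most $|I|$, and
$$U_I(Q)\le\max_{c\in Q}U_I(B(c,r))\qquad\text{if }|I|\le r. \tag{3.4}$$
For real $r\ge4$ and $v\ge0$, put
$$\Delta(Q,r,v)=\sup_{|I|\le r}\big\|(U_I(Q)-v|I|)^+\big\|_p,$$
where $\|\cdot\|_p$ is the norm of $L^p(P)$.

*Step 2: increasing the time scale.* We show that, for $\sigma>0$,
$$\Delta(Q,r,v)\le\sigma\quad\Longrightarrow\quad\Delta(Q,3r/2,v+10\sigma/r)\le(3/2)^{1/2}\sigma. \tag{3.5}$$
It suffices to take $I=(m,m+n]$ with $r<n\le3r/2$ and to bound the norm of
$$W=(U_I(Q)-vn-10\sigma)^+.$$

Let $J$ be the set of integers $t$ with $r/2\le t-m\le r$. Then $|J|\ge r/4\ge n/6$. Call $t\in J$ good if $A_{t-m}(t)$ does not occur. If fewer than half the points of $J$ are good, then $e_I\ge n/12$, so $W=0$. Consequently
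$$W^p\le\frac2{|J|}\sum_{t\in J}W^p1_{\{t\text{ good}\}}. \tag{3.6}$$

Fix $t\in J$. Both $I'=(m,t]$ and $I''=(t,m+n]$ have length at most $r$. Hence
$$V'=(U_{I'}(Q)-v|I'|)^+,\qquad V''=(U_{I''}(Q)-v|I''|)^+$$
have $L^p$ norms at most $\sigma$. By (3.3),
$$W\le\max(V',V'')+\big(\min(V',V'')-10\sigma\big)^+.$$
The first term has norm at most $2^{1/p}\sigma$.

For $u>0$, apply (3.1), translated by $t$, to
$$C=\{V'>10\sigma+u,\ t\text{ good}\},\qquad C'=\{V''>10\sigma+u\}.$$
Markov's inequality gives $P(C)\le10^{-p}$. Integrating against $pu^{p-1}du$, we obtain
$$E\Big[\big\{(\min(V',V'')-10\sigma)^+\big\}^p1_{\{t\text{ good}\}}\Big]\le(10^{-p}+2\rho)\sigma^p=2(\sigma/10)^p.$$
Thus $\|W1_{\{t\text{ good}\}}\|_p\le1.1\cdot2^{1/p}\sigma$. By (3.6) and $p\ge18$,
$$\|W\|_p\le1.1\cdot4^{1/p}\sigma\le(3/2)^{1/2}\sigma.$$
This proves (3.5). Since $10\sum_{k\ge0}(2/3)^{k/2}<55$, iteration gives, for every integer $k\ge0$,
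$$\Delta(Q,r,v)\le\sigma\quad\Longrightarrow\quad\Delta\big(Q,(3/2)^kr,v+55\sigma/r\big)\le(3/2)^{k/2}\sigma. \tag{3.7}$$

*Step 3: increasing the spatial scale.* Put $r_j=(3/2)^j$. Choose $j_0\ge8$ with $55\sum_{k>j_0}r_k^{-1/9}\le\varepsilon/3$, and set
$$v_j=55\sum_{j_0<k\le j}r_k^{-1/9},\qquad\gamma=\min\{r_{j_0}^{-p-D},\ \varepsilon\rho^2/144\}.$$
We claim that
$$\Delta(B(c,r_j),r_j,v_j)\le r_j^{2/3},\qquad c\in\Gamma,\ j\ge4. \tag{3.8}$$

If $j\le j_0$ and $|I|\le r_j$, then (i) and (ii) give $ER_I(B(c,r_j))\le r_j^{1+D}\gamma$. Hence $E[R_I(B(c,r_j))^p]\le r_j^{p+D}\gamma\le1$, and (3.8) holds.

For $j>j_0$ we use induction. Put $i=\lceil j/2\rceil$, so that $r_j^{1/2}\le r_i\le r_j^{2/3}$, and let $Q=B(c,r_j)$. By (3.4) and the claim for $i$,
$$\Delta(Q,r_i,v_i)\le|Q|^{1/p}r_i^{2/3}\le r_j^{1/18}r_i^{2/3}=:\sigma.$$
We have
$$\sigma/r_i\le r_j^{-1/9},\qquad(r_j/r_i)^{1/2}\sigma=r_j^{5/9}r_i^{1/6}\le r_j^{2/3}.$$
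Thus (3.7) with $k=j-i$ proves (3.8).

*Step 4: conclusion.* For large $n$, choose $j$ with $n\le r_j\le3n/2$. Paths of length greater than $n$ do not contribute to (3.2), so $R_n\le R_{(0,n]}(B(o,r_j))$. By (3.8) and Markov's inequality,
$$P\big(R_n-12e_{(0,n]}>2\varepsilon n/3\big)=O(n^{-p/3}),$$
which is summable. The ergodic theorem for the indicator of $\bigcup_l A_l$ gives
$$\limsup_n12e_{(0,n]}/n\le48\gamma/\rho^2\le\varepsilon/3\quad\text{a.s.}$$
The Borel–Cantelli lemma completes the proof. Q.E.D.

**LEMMA 3.** *Lemma 2 remains true if $r^D$ is replaced by $D^r$ in (i) and $\alpha_\eta(1)$ by $\beta_\eta(1)$ in (iii).*

PROOF. Let $\mu$ be the joint law of $(\eta_k)_{k\le0}$ and $\eta_1$, and let $\nu$ be the product of their laws. The Hahn decomposition of $\mu-2\nu$ gives a set $A$ such that $\mu\le2\nu$ outside $A$ and
$$\mu(A)\le2\{\mu(A)-\nu(A)\}\le2\gamma.$$
Let $A(k)$ be the event $((\eta_i)_{i<k},\eta_k)\in A$, and put $b'_k(c)=b(c,\eta_k)1_{A(k)^c}$. This variable is a function of $(\eta_i)_{i\le k}$, and
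$$E[b'_k(c)\mid\eta_i,\ i<k]\le2\gamma.$$
Define $R'_n$ by (3.2) with $b'$ in place of $b$.

We now count paths in the usual way. Choose $\lambda\ge2\varepsilon^{-1}\log5$ so large that $\sum_{r\ge1}D^{r+1}e^{-\lambda r}\le1$. Then $\sum_{c'}e^{-\lambda d(c,c')}\le2$ for every $c$. Take $\gamma=\min(e^{-\lambda}/2,\varepsilon/4)$.

Since $e^{\lambda s}\le1+e^\lambda s$ on $[0,1]$, each factor $e^{\lambda b'_k(c)}$ has conditional mean at most $2$. Summing over paths gives $Ee^{\lambda R'_n}\le4^n$. Hence $P(R'_n>\varepsilon n/2)\le(4/5)^n$. Since $R_n\le R'_n+\sum_{k=1}^n1_{A(k)}$, the Borel–Cantelli lemma and the ergodic theorem finish the proof. Q.E.D.

**LEMMA 4.** *For each integer $k\ge2$ there is a stationary strongly mixing sequence $\{\zeta_i\}$ in $\{0,1\}$ such that*
$$E\zeta_0\ge\tfrac12,\qquad P(\zeta_1=\dots=\zeta_n=0)\ge\tfrac12(n+1)^{-k-1}\quad(n\ge1).$$
*These sequences can be chosen so that the maximal correlation $\kappa_k$ between $(\zeta_i)_{i\le0}$ and $(\zeta_i)_{i\ge1}$ tends to $0$ as $k\to\infty$.*

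PROOF. Let $\zeta$ be the indicator of a stationary renewal process whose gap probabilities are proportional to $l^{-k-1}$, $l\ge1$. It is a function of its age chain, so it is strongly mixing.

Let $-U$ be the last renewal at or before $0$, and $1+V$ the first renewal after $0$. Then
$$P(U=i,V=j)=c(i+j+1)^{-k-1},\qquad i,j\ge0,$$
where $c=(\sum_l l^{-k})^{-1}\ge1/2$. This gives the two stated inequalities.

The earlier gaps, the later gaps and the pair $(U,V)$ are independent. Thus $\kappa_k$ is the maximal correlation of $U$ and $V$. Their common marginal satisfies $p_i\ge c(i+1)^{-k}/k$. For $i,j\ge1$ we have $\sqrt{(i+1)(j+1)}\le\frac23(i+j+1)$, whence
$$\frac{P(U=i,V=j)}{\sqrt{p_ip_j}}\le\frac{k(2/3)^k}{i+j}.$$

Let $u(U)$ and $v(V)$ have variance $1$. Subtract constants so that $u(0)=v(0)=0$. Then $(Eu(U))^2\le(1-p_0)Eu(U)^2$, so $Eu(U)^2\le2$, and likewise for $v$. Hilbert's inequality
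$$\sum_{i,j\ge1}\frac{|x_iy_j|}{i+j}\le\pi\|x\|_{\ell^2}\|y\|_{\ell^2}$$
now yields
$$|\operatorname{Cov}(u(U),v(V))|\le2\pi k(2/3)^k+2(1-c).$$
The right side tends to $0$ as $k\to\infty$. Q.E.D.

We also record a consequence of summation by parts. Let $a_n$ be positive and nonincreasing, and suppose that $\|y_1+\dots+y_i\|\le\varepsilon i$ for $i\ge n-1$. Then
$$\Big\|\sum_{i=n}^ka_iy_i\Big\|\le\varepsilon(2na_n+t_k-t_n),\qquad k\ge n. \tag{3.9}$$
In particular, if $t_n\to\infty$,
$$\sum_{i=1}^ny_i=o(n)\quad\Longrightarrow\quad\sum_{i=1}^na_iy_i=o(t_n). \tag{3.10}$$

## 4. Assumptions

Let $(S,d)$ be a nonempty separable metric space. A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$. Let $N_\delta(r)$ be the supremum of the cardinalities of $\delta$-separated subsets of closed balls of radius $r\delta$, with arbitrary centers.

We say that $S$ has *polynomial growth* if for each $\delta>0$ there is $D$ such that $N_\delta(r)\le r^D$ for all $r\ge2$. It has *at most exponential growth* if the same holds with $D^r$ in place of $r^D$. The product of a Euclidean space and a compact space has polynomial growth. The hyperbolic plane has only the second property, and an infinite-dimensional Hilbert space has neither.

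Theorem A concerns functions $f:S\times\Xi\to\mathbb R$ that are measurable in the second variable and satisfy the following.

**A1:** $|f(x,z)|\le L(z)$ for all $x,z$, where $EL(\xi_1)<\infty$.

**A2:** $Ef(x,\xi_1)=0$ for all $x$.

**A3:** For every $\varepsilon>0$ there are $\delta>0$ and measurable functions $\psi_x$, $x\in S$, such that $E\psi_x(\xi_1)\le\varepsilon$ and
$$|f(y,z)-f(x,z)|\le\psi_x(z)\qquad\text{whenever }d(x,y)\le2\delta.$$

Condition A3 holds if $f(\cdot,z)$ has an integrable Lipschitz constant.

A sequence $\{x_n\}$ in $S$ is a *slow path* if $\sum_{i=1}^nd(x_i,x_{i+1})=o(n)$. We say that the *path law* holds for $f$ and $\{\xi_n\}$ if, on a single event of probability one,
$$\frac1n\sum_{i=1}^nf(x_i,\xi_i)\longrightarrow0\qquad\text{for every slow path }\{x_n\}. \tag{4.1}$$
The path may thus depend on the entire sequence of observations.

Theorem B uses the following assumptions on (2.1).

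**B0:** The stationary sequence $\{\xi_n\}$ is strongly mixing.

**B1:** The numbers $a_n>0$ are nonincreasing, $a_n\to0$ and $\sum_na_n=\infty$.

**B2:** $\|M(x)\|\le C(1+\|x\|)$ for some constant $C$.

**B3:** There is $\theta\in H$ such that, for every $\varepsilon>0$,
$$\inf_{\|x-\theta\|\ge\varepsilon}\frac{\langle M(x),x-\theta\rangle}{\|x-\theta\|^2}>0.$$

**B4:** $Z(x,z)=T^*W(Tx,z)$, where $T$ is a compact linear operator on $H$ and $W:H\times\Xi\to H$ is measurable, with

(i) $\|W(0,z)\|\le L(z)$ and $\|W(x,z)-W(y,z)\|\le L(z)\|x-y\|$,

(ii) $EL(\xi_1)<\infty$ and $EW(x,\xi_1)=0$ for all $x$.

The next assumption is the Kushner–Clark condition at fixed parameters. It is used only in the last part of Theorem B.

**B5:** For $y_i=L(\xi_i)-EL(\xi_1)$, and for $y_i=W(x,\xi_i)$ with each fixed $x$,
$$\lim_{n\to\infty}\ \max_{k\ge n,\ t_k-t_n\le1}\Big\|\sum_{i=n}^ka_iy_i\Big\|=0\quad\text{a.s.}$$

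Theorem C uses B0, B1 and the following.

**C1:** $H$ is finite-dimensional, $M$ is Lipschitz, and $M=\nabla F$ for a function $F$ bounded below.

**C2:** Each coordinate of $Z$ satisfies A1 to A3 on $S=H$, and $\|Z(x,z)\|\le L(z)$ with $EL(\xi_1)^2<\infty$.

REMARK. In finite dimensions we may take $T$ to be the identity. Then B4 only says that the noise is centered and Lipschitz, with first moments. In infinite dimensions the compactness of $T$ is a restriction. Condition B3 is weaker than the condition $\langle M(x),x-\theta\rangle\ge\lambda\|x-\theta\|^2$ of [16, Theorem B]. As in [16], $M$ need not be continuous.

## 5. Results

**THEOREM A.** *Let $S$ be a nonempty separable metric space. The path law holds for every $f$ satisfying A1 to A3 and*

(i) *every stationary ergodic sequence if and only if $S$ is totally bounded;*

(ii) *every stationary strongly mixing sequence if and only if $S$ has polynomial growth;*

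(iii) *every stationary absolutely regular sequence if and only if $S$ has at most exponential growth.*

*In each of the three positive cases the following stronger statement holds. Given $o\in S$ and $\varepsilon>0$, there is a constant $K$ such that, almost surely, for all sufficiently large $n$,*
$$\sum_{i=1}^nf(x_i,\xi_i)\le\varepsilon n+K\sum_{i=1}^nd(x_{i-1},x_i) \tag{5.1}$$
*simultaneously for all $x_1,\dots,x_n\in S$, where $x_0=o$.*

PROOF. *Sufficiency.* Inequality (5.1), applied to $\pm f$ and $\varepsilon=1,\frac12,\frac13,\dots$, implies (4.1). We prove it with $6\varepsilon$ in place of $\varepsilon$.

Rescale the metric so that $\delta=1$ in A3. Let $\Gamma$ be a maximal $1$-separated set containing $o$. Choose $h>0$ such that $L'=L1_{\{L>h\}}$ satisfies $EL'(\xi_1)\le\varepsilon$. For $c\in\Gamma$, put
$$g_c=\min\{f(c,\cdot)+\psi_c,\ L\}.$$
Then $|g_c|\le L$ and $Eg_c(\xi_1)\le\varepsilon$. Let $\phi_c$ be $g_c1_{\{L\le h\}}$ minus its mean. We have $|\phi_c|\le2h$ and
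$$f(x,z)\le\phi_c(z)+2\varepsilon+L'(z)\qquad\text{if }d(x,c)\le2. \tag{5.2}$$

Given a path $x_0=o,x_1,\dots,x_n$ of length $\Lambda$, define a path in $\Gamma$ starting at $c_0=o$. If $d(x_i,c_{i-1})\le2$, keep $c_i=c_{i-1}$. Otherwise jump to a point $c_i$ with $d(x_i,c_i)\le1$.

Let $i<j$ be consecutive jump times, where we also allow $i=0$. Then
$$d(x_i,x_j)\ge1,\qquad d(c_i,c_j)\le d(x_i,x_j)+2\le3d(x_i,x_j).$$
Thus the new path has at most $\Lambda$ jumps and length at most $3\Lambda$. By (5.2) and the ergodic theorem for $L'$, it remains to show that, almost surely for all large $n$ and all paths,
$$\sum_{i=1}^n\phi_{c_i}(\xi_i)\le2\varepsilon n+K\Lambda. \tag{5.3}$$

In case (i), $\Gamma$ is finite. Choose $w$ so large that the stationary variables
$$V_i=\max_{c\in\Gamma}\Big|\frac1w\sum_{j=0}^{w-1}\phi_c(\xi_{i+j})\Big|$$
have mean at most $\varepsilon$. For $0\le j<w$, replacing $\xi_i$ by $\xi_{i+j}$ changes the left side of (5.3) by at most $4hw(\Lambda+1)$. Averaging over $j$ bounds it by $\sum_{i=1}^nV_i+4hw(\Lambda+1)$. The ergodic theorem gives (5.3).

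In cases (ii) and (iii), take an integer $q\ge2$ and put $w=q^2$. Let $J_k$ be the integer interval $((k-1)w+q,kw]$, and define
$$\eta_k=(\xi_i)_{i\in J_k},\qquad b(c,\eta_k)=\frac1{2hw}\Big|\sum_{i\in J_k}\phi_c(\xi_i)\Big|.$$
The sequence $\{\eta_k\}$ is stationary and ergodic, with $\alpha_\eta(1)\le\alpha(q)$ and $\beta_\eta(1)\le\beta(q)$. By (2.2),
$$\sup_cE\,b(c,\eta_1)^2\le\frac8w\sum_{j=0}^{w-1}\alpha(j)\longrightarrow0\qquad(q\to\infty).$$
By Lemma 2 or Lemma 3, we can fix $q$ such that $2h/q\le\varepsilon/2$ and $\limsup_mR_m/m\le\varepsilon/(2h)$ a.s.

Put $m=\lfloor n/w\rfloor$. A complete block $((k-1)w,kw]$ with no jump contributes at most $2hq+2hw\,b(c_{kw},\eta_k)$ to (5.3). There are at most $\Lambda+1$ other blocks, each contributing at most $2hw$. Hence
$$\sum_{i=1}^n\phi_{c_i}(\xi_i)\le2hw(\Lambda+1)+2hqm+2hw(R_m+3\Lambda).$$
This proves (5.3) with $K=8hw$.

*Necessity.* Suppose that the relevant condition on $S$ fails. After rescaling, it fails for $1$-separated sets. For each $k\ge2$ we choose a finite $1$-separated set $Q_k$ in a ball of radius $r_k\ge2$, and a stationary sequence $\zeta^{(k)}$ in $\{0,1\}$ with mean at least $1/2$. Write
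$$n_k=\lceil kr_k\rceil,\qquad p_k=P(\zeta^{(k)}_1=\dots=\zeta^{(k)}_{n_k}=0).$$
For fixed $k$, the product $p_k|Q_k|$ can be made arbitrarily large, as follows.

- In case (i), $|Q_k|$ can be arbitrarily large. Take the symmetric two-state Markov chain with switching probability $1/(2n_k)$. Then $p_k\ge1/4$.
- In case (ii), for any $D$ we can arrange $|Q_k|>r_k^D$. Take the sequence of Lemma 4. Then $p_k\ge\frac12(2kr_k)^{-k-1}$.
- In case (iii), for any $D$ we can arrange $|Q_k|>D^{r_k}$. Take independent fair bits. Then $p_k\ge2^{-kr_k-1}$.

Choose the sets successively, deleting from $Q_k$ the points at distance less than $1/2$ from an earlier set. Each earlier point causes at most one deletion. We can therefore arrange that the $Q_k$ are disjoint, that $Q=\bigcup_kQ_k$ is $\frac12$-separated, and that $p_k|Q_k|\ge3$.

Attach to each $c\in Q_k$ a copy $\zeta^c$ of $\zeta^{(k)}$, all copies being independent. Put $\xi_i=(\zeta_i^c)_{c\in Q}$. In case (i), this is a product of mixing systems, so all powers of its shift are ergodic. In case (iii), it is an independent sequence. In case (ii), the facts in Section 2 give, for every $k$,
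$$\alpha(n)\le\sum_{j=2}^k|Q_j|\,\alpha_{\zeta^{(j)}}(n)+\sup_{j>k}\kappa_j.$$
Letting $n\to\infty$ and then $k\to\infty$ shows that $\{\xi_i\}$ is strongly mixing.

For $z=(z^c)\in\{0,1\}^Q$, define
$$f(x,z)=\sum_{c\in Q}(1-4d(x,c))^+\,(E\zeta_0^c-z^c).$$
At most one term is nonzero at each $x$. Thus $f$ is centered, bounded by $1$ and uniformly Lipschitz in $x$.

For fixed $k$, divide time into windows of length $n_k$. In each window, let the path $x^{(k)}$ stay at a point $c\in Q_k$ for which $\zeta^c$ vanishes throughout the window. If there is no such point, let it stay at any point of $Q_k$. The latter event has probability at most $e^{-3}<1/10$. By the ergodic theorem,
$$\liminf_n\frac1n\sum_{i=1}^nf(x_i^{(k)},\xi_i)\ge\frac9{10}\cdot\frac12-\frac1{10}>\frac13\quad\text{a.s.}$$
This path moves at most $2r_k\le2n_k/k$ per window.

Fix an outcome for which these bounds hold for all $k$. Follow $x^{(k)}$ on $(m_k,m_{k+1}]$, where $m_2=0$ and $m_k$ is a multiple of $n_k$. If the $m_k$ increase fast enough, the transfers between the sets $Q_k$ contribute $o(n)$ to the length, so the resulting path is slow. We can also ensure that its average at each time $m_{k+1}$ exceeds $1/4$. Hence (4.1) fails almost surely. Q.E.D.

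REMARK. The paths in the necessity proof use future observations. That part of the theorem shows that the conditions are exact for the path law. It does not assert that a particular algorithm diverges.

The path law gives the Kushner–Clark condition along the path itself, in the mean over time windows.

**COROLLARY.** *Let $S$ have polynomial growth, and assume A1 to A3 and B0. Almost surely, for every slow path and every gain sequence satisfying B1,*
$$\frac1J\sum_{j=1}^J\ \max_{k\in I_j}\Big|\sum_{i\in I_j,\ i\le k}a_if(x_i,\xi_i)\Big|\longrightarrow0,$$
*where $I_j=\{i:j-1<t_i\le j\}$ and an empty maximum is $0$.*

PROOF. On $I_j$, let $u_i$ be the sign of the extremal sum up to the index where the maximum is attained, and $0$ afterwards. Up to time $n$, this sequence changes $O(t_n)=o(n)$ times. Thus $(x_i,u_i)$ is a slow path in $S\times[-1,1]$, which has polynomial growth. Apply Theorem A to $uf(x,z)$, and then use (3.10). Q.E.D.

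**THEOREM B.** *Assume B0 to B4. Then the following statements hold for (2.1).*

(i) *For every $\varepsilon>0$,*
$$\frac1{t_n}\sum_{i=1}^na_i1_{\{\|X_i-\theta\|\ge\varepsilon\}}\longrightarrow0\quad\text{a.s.}$$

(ii) *If $\inf_na_{2n}/a_n>0$, then $\|X_n-\theta\|\to0$ in probability.*

(iii) *If B5 holds, then $\|X_n-\theta\|\to0$ a.s. Condition B5 is automatic when $\sup_nna_n<\infty$.*

PROOF. By translating and rescaling $W$, and enlarging $C$ and $L$ by constant factors, we may suppose that $\theta=0$ and $\|T\|\le1$.

We first pass to coordinates in which the algorithm is a slow path. Let $S_0$ be the compact closure of the image under $T$ of the unit ball. The space $S=[0,\infty)\times S_0$, with metric $|s-s'|+\|u-u'\|$, has polynomial growth. Write $[x]=(1+\|x\|^2)^{1/2}$, and put
$$y_n=(s_n,u_n)=\big(\log[X_n],\ TX_n/[X_n]\big),\qquad f((s,u),z)=-e^{-s}\langle u,W(e^su,z)\rangle.$$
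By B4, $f$ is centered, bounded by $2L(z)$, and Lipschitz with constant $3L(z)$. Moreover,
$$f(y_n,\xi_n)=-\langle X_n,Z(X_n,\xi_n)\rangle/[X_n]^2.$$

Let $\ell_n=2(C+L(\xi_n))$ and $q_n=\|X_{n+1}-X_n\|/[X_n]$. Since $[\,\cdot\,]$ is $1$-Lipschitz,
$$q_n\le a_n\ell_n,\qquad s_{n+1}-s_n\le q_n,\qquad\|u_{n+1}-u_n\|\le2q_n.$$
As $s_n\ge0$, its total decrease over an interval is at most its initial value plus its total increase. Therefore
$$\sum_{i=m}^{k-1}d(y_i,y_{i+1})\le s_m+4\sum_{i=m}^{k-1}a_i\ell_i. \tag{5.4}$$
By the ergodic theorem and $a_i\to0$, the path $\{y_n\}$ is almost surely slow.

Put $p_n=\langle X_n,X_{n+1}-X_n\rangle/[X_n]^2$, so that $|p_n|\le q_n$. Then
$$s_{n+1}-s_n=\tfrac12\log(1+2p_n+q_n^2)\le\min(p_n+q_n^2/2,\ q_n)\le p_n+2q_n\min(1,q_n).$$
With $\mu_n=\langle M(X_n),X_n\rangle/[X_n]^2$, this gives
$$s_{n+1}-s_n\le a_n\{-\mu_n+f(y_n,\xi_n)+2\ell_n\min(1,a_n\ell_n)\}. \tag{5.5}$$
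By B3, $\mu_n\ge0$, and $\mu_n\ge c(\varepsilon)>0$ whenever $\|X_n\|\ge\varepsilon$.

*Proof of (i).* The arithmetic means of $f(y_n,\xi_n)$ tend to $0$ by Theorem A. Those of $\ell_n\min(1,a_n\ell_n)$ tend to $0$ by the ergodic theorem and dominated convergence. Sum (5.5), and use (3.10) and $s_n\ge0$. We obtain $\sum_{i=1}^na_i\mu_i=o(t_n)$, which proves (i). In particular,
$$\liminf_n\|X_n\|=0\quad\text{a.s.} \tag{5.6}$$

*Proof of (ii).* Fix $\varepsilon>0$ and write $c=c(\varepsilon)$. Let $K$ be given by (5.1), with $o=(0,0)$ and with $c/4$ in place of $\varepsilon$. Choose $a>0$ so small that
$$\chi_i=4Ka\ell_i+2\ell_i\min(1,a\ell_i)$$
has mean less than $c/4$. For $m\in\mathbb Z$, define
$$G_m=\sup\sum_{i=m}^k\{f(x_i,\xi_i)+\chi_i-c/2-Kd(x_{i-1},x_i)\}.$$
The supremum is over all $k\ge m-1$ and all paths with $x_{m-1}=o$.

The variables $G_m$ are nonnegative and stationary. They are measurable because $S$ is separable and $f$ is continuous in $x$. They are finite a.s. by (5.1) and the ergodic theorem.

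Since $f(o,\cdot)=0$, the choice $x_m=o$ shows that $G_{m+1}-G_m\le c/2$. By the ergodic theorem, $(G_m-G_0)/m$ therefore converges a.s. to $E(G_1-G_0)\in[-\infty,c/2]$ as $m\to\pm\infty$. By stationarity it converges to $0$ in probability. Hence
$$G_m/m\longrightarrow0\quad\text{a.s. as }m\to\pm\infty. \tag{5.7}$$

Let $m=m(n)$ be the last index at most $n$ with $\|X_m\|\le\varepsilon$. By (5.6), almost surely it is defined for large $n$ and tends to infinity. Suppose that $a_m\le a$ and $\|X_n\|\ge2\varepsilon$.

We have $s_m\le\varepsilon$ and $\|u_m\|\le\varepsilon$. By (5.4), the path $o,y_m,\dots,y_k$ has length at most $3\varepsilon+4a\sum_{i=m}^k\ell_i$. Consequently, for every $k\ge m$,
$$\sum_{i=m}^k\{f(y_i,\xi_i)+2\ell_i\min(1,a\ell_i)-c/2\}\le G_m+3K\varepsilon.$$
Also $\mu_i\ge c$ for $m<i<n$. Put $G'_m=G_m+3K\varepsilon+c$. Summing (5.5) by parts gives
$$0<\omega:=\tfrac12\log\frac{1+4\varepsilon^2}{1+\varepsilon^2}\le s_n-s_m\le a_mG'_m-\frac c2\sum_{i=m}^{n-1}a_i. \tag{5.8}$$

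Let $\kappa=\inf_ja_{2j}/a_j$. If $n\ge2m$, then (5.8) implies $G'_m\ge c\kappa m/2$. By (5.7), this is almost surely impossible for large $n$. If $n<2m$, then (5.8) implies
$$\sup_{j\in\mathbb Z,\ j\le n}\{G'_j-c\kappa(n-j)/2\}\ge\omega/a_{\lfloor n/2\rfloor}.$$
The left side is finite a.s. by (5.7), and its law does not depend on $n$. The right side tends to infinity. Thus $P(\|X_n\|\ge2\varepsilon)\to0$.

*Proof of (iii).* Given (5.6), we can use a local argument of the Kushner–Clark type. Apply B5 on a countable dense subset of $H$. By B4(i) and B5 for $L$, it then holds for all $x$ on a single event of probability one. Fix an outcome in this event for which (5.6) also holds. Note that $a_n\ell_n\to0$.

Suppose that $\limsup_ns_n>2\sigma>0$. There are times $m_j\to\infty$ with $s_{m_j-1}<\sigma\le s_{m_j}$, after each of which $s_i$ stays at least $\sigma$ until it exceeds $2\sigma$. We have $s_{m_j}\to\sigma$. By passing to a subsequence, we may assume that $y_{m_j}\to y\in S$.

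Let $\bar\ell=E\ell_1$, and take $0<h<1$ with $h\bar\ell<\sigma$. Let $n_j$ be the largest $k$ with $t_k-t_{m_j}\le h$. For sums over $m_j\le i\le n_j$, B1 and B5 give
$$\sum a_i\to h,\qquad\sum a_i\ell_i\to h\bar\ell,\qquad\sum a_if(y,\xi_i)\to0.$$
For large $j$ it follows that $s_i<2\sigma$, and hence $s_i\ge\sigma$, throughout $m_j\le i\le n_j+1$. In particular, $\mu_i\ge c(\sigma)$ there.

When $q_i\le1/2$ we have $d(y_i,y_{i+1})\le4q_i$. Thus $d(y_i,y)\le4h\bar\ell+o(1)$ uniformly on this interval. Since $3L(\xi_i)\le2\ell_i$, (5.5) yields
$$0\le\liminf_j(s_{n_j+1}-s_{m_j})\le-c(\sigma)h+8h^2\bar\ell^{\,2}.$$
This is false for small $h$. Hence $s_n\to0$, that is, $X_n\to0$.

Finally, if $\sup_nna_n<\infty$, then B5 follows from (3.9) and the ergodic theorem for Bochner integrable variables. Q.E.D.

REMARK. Some additional condition such as B5 is needed for almost sure convergence with larger gains. Take $H=\mathbb R$, $M(x)=x$, $Z(x,z)=z$ and $a_n=n^{-1/2}$. Let the $\xi_n$ be independent and centered, with infinite variance. Then $a_n\xi_n$ almost surely does not tend to $0$, so neither does $X_n$. Parts (i) and (ii) still apply.

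**THEOREM C.** *Assume B0, B1, C1 and C2. Then*
$$\frac1{t_n}\sum_{i=1}^na_i\|\nabla F(X_i)\|^2\longrightarrow0\quad\text{a.s.}$$

PROOF. Write $M_i=M(X_i)$ and $L_i=L(\xi_i)$, and let $C$ be a Lipschitz constant of $M$. Then
$$F(X_{i+1})\le F(X_i)-a_i\|M_i\|^2-a_i\langle M_i,Z(X_i,\xi_i)\rangle+Ca_i^2(\|M_i\|^2+L_i^2).$$

Let $\Pi_R$ be the projection onto the closed ball of radius $R\ge0$ about the origin. The function
$$f_R(x,z)=-\langle\Pi_RM(x),Z(x,z)\rangle$$
satisfies A1 to A3, because $\Pi_RM$ is bounded and Lipschitz. Considering the cases $L_i\le R/4$ and $L_i>R/4$ separately, we find
$$\|M_i-\Pi_RM_i\|\,L_i\le\tfrac14\|M_i\|^2+L_i^21_{\{L_i>R/4\}}.$$
Since $Ca_i\le1/4$ eventually and $F$ is bounded below, it follows that
$$\frac12\sum_{i=1}^na_i\|M_i\|^2\le O(1)+\sum_{i=1}^na_if_R(X_i,\xi_i)+\sum_{i=1}^na_iL_i^2\big(1_{\{L_i>R/4\}}+Ca_i\big). \tag{5.9}$$
By the ergodic theorem and (3.10), the last sum divided by $t_n$ converges a.s. to $E[L_1^21_{\{L_1>R/4\}}]$.

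First take $R=0$, so that $f_R=0$. We obtain $\sum_{i=1}^na_i\|M_i\|^2=O(t_n)$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^n\|X_{i+1}-X_i\|\le\sum_{i=1}^na_i(\|M_i\|+L_i)=O(t_n)=o(n).$$
Thus $\{X_n\}$ is a slow path. For every integer $R$, Theorem A and (3.10) show that the sum containing $f_R$ in (5.9) is $o(t_n)$. Hence
$$\limsup_n\frac1{t_n}\sum_{i=1}^na_i\|M_i\|^2\le2E[L_1^21_{\{L_1>R/4\}}]\quad\text{a.s.}$$
Letting $R\to\infty$ completes the proof. Q.E.D.

REMARK. Theorem C applies to stochastic gradient descent for the logistic risk
$$F(x)=E\log(1+e^{-\langle x,\xi_1\rangle}),$$
with finite-dimensional, stationary, strongly mixing observations and $E\|\xi_1\|^2<\infty$. If $\langle v,\xi_1\rangle>0$ a.s. for some $v$, then $\nabla F$ never vanishes. The theorem then shows that the iterates are almost surely unbounded, so no result that assumes or concludes boundedness covers this example.

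The null sets in Theorem B(i) and Theorem C do not depend on $X_1$ or on the gains. Both statements therefore remain true for gains chosen from the data, provided that B1 holds almost surely.
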